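# Interference Is Pairwise at Low Power: The Wideband Slope of Weak Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—By the golden formula, the wideband slope of a Gaussian channel is set by the relative entropy between its output and pure noise. In a network, this relative entropy depends jointly on all the codebooks. This paper considers the real scalar $K$-user Gaussian interference channel with unit direct gains and arbitrary cross gains of magnitude less than one. The second-order low-power coefficient of its weighted sum capacity, defined as a lower limit, is shown to equal the minimum of a sum of one-user and two-user terms. The minimum is over a set that does not depend on the gains.

The set is not explicit, but the formula has explicit consequences. The sum slope is unchanged when the two cross gains between any pair of users are exchanged. For symmetric gain matrices, i.i.d. Gaussian inputs attain the sum slope if and only if two $K\times K$ matrices are positive semidefinite. With equal powers and a fixed common cross gain, the sum slope has a closed form, bounded in $K$, if the gain is positive, and is of exact order $\log K$ if the gain is negative. On every channel in the class, Gaussian inputs attain the sum slope to within a factor $O(\log^2K)$.

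**Index Terms**—Interference channel, wideband slope, golden formula, reciprocity, non-Gaussian signaling.

## I. Introduction

### A. Background

Verdú's wideband slope [1] measures how much bandwidth is needed to approach the minimum energy per bit. It is determined by the last term of the golden formula, taken with the noise $Z$ as reference:

$$I(X;X+Z)=\tfrac12\mathbb E|X|^2-D(P_{X+Z}\|P_Z).\tag{1}$$

Yang, Collins, Durisi, Polyanskiy, and Poor [2] carried this argument to finite blocklength for point-to-point channels. Here we carry it to a network whose capacity is unknown:

$$Y_i=\sum_{j=1}^Kg_{ij}X_j+Z_i,\qquad g_{ii}=1,\qquad |g_{ij}|<1\ \ (i\ne j).\tag{2}$$

The gains are real and the noises are standard Gaussian. The messages are independent, there is no feedback, and user $j$ has power $p_jP$ with $p_j>0$. For weights $\lambda_i>0$, let $C_\lambda(P)$ be the maximum of $\sum_i\lambda_iR_i$ over the capacity region, under vanishing average error probability. Interference costs nothing to first order in $P$, so the quantity of interest is

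$$\Lambda\triangleq\liminf_{P\to0}\frac1{P^2}\Big(\frac P2\sum_i\lambda_ip_i-C_\lambda(P)\Big).\tag{3}$$

For unit weights, the *sum slope* is $\mathsf S_0=(\sum_ip_i)^2/(2\Lambda)$. A single user has $\mathsf S_0=2$. The slope of interference channels was studied in [3]–[5], and the one-sided limit follows [4].

Applied to the multi-letter capacity formula [6], identity (1) writes each user's loss as a difference of two relative entropies. These cannot simply be Taylor-expanded in $P$, because the blocklength tends to infinity first. However small $P$ is, a code may contain layers that other receivers can decode.

### B. A Pairwise Formula

The form of the answer can be seen from on-off inputs. Suppose that user $j$ sends rare pulses of amplitude $A_j$. Then user $i$ attains the rate $p_iP/2-c_iP^2+o(P^2)$, where

$$c_i=\tfrac12\psi_{ii}(1)+\sum_{j\ne i}\psi_{ij}(g_{ij}),\qquad \psi_{ij}(t)=p_ip_j\frac{e^{tA_iA_j}-1-tA_iA_j}{(A_iA_j)^2}.\tag{4}$$

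Each interferer contributes a separate term, through a function that is symmetric in $i,j$ and does not depend on the channel.

Our main result, Theorem 1, is that an optimal scheme always has this pairwise structure, for suitable functions $\psi_{ij}$. The converse gives the receivers samples from the posterior distribution of each codeword. A sample carries only $O(nP^2)$ nats about a message of order $nP$ nats. Yet a controlled supply of samples removes all but the pairwise part of the interference. Achievability follows by superposing many independent copies of each code.

### C. Applications

- *Reciprocity.* Exchanging $g_{ij}$ and $g_{ji}$, for any set of pairs, preserves the sum slope (Theorem 3).
- *Optimality of Gaussian inputs.* We give a sufficient condition for general gains and weights. For the sum rate with $g_{ij}=g_{ji}$, we characterize exactly when i.i.d. Gaussian inputs are optimal (Theorem 4).
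- *The symmetric channel.* The sum slope stays bounded as $K\to\infty$ for a positive common gain, and grows like $\log K$ for a negative one (Theorem 5).
- *A universal bound.* No code improves on the Gaussian sum slope by more than a factor $O(\log^2K)$ (Theorem 6).

### D. Notation

Logarithms are natural. For vectors and tensors, $x\cdot y$ and $|x|$ are the Euclidean inner product and norm. For random vectors, $\langle f,h\rangle=\mathbb E[f\cdot h]$ and $\|f\|^2=\langle f,f\rangle$. The normalized trace of a $d\times d$ matrix is $\tau(Q)=\operatorname{tr}Q/d$. We write $X_{-j}$ for all the inputs except $X_j$.

## II. The Pairwise Formula

### A. Statement

By *inputs* we mean independent, zero-mean, finitely valued vectors $X_1,\dots,X_K\in\mathbb R^n$. For a $K\times K$ matrix $S\succeq0$, acting blockwise on $X=(X_1,\dots,X_K)$, let

$$Y_S=S^{1/2}X+Z,\qquad F(S)=D(P_{Y_S}\|P_Z),$$

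where $Z$ is standard Gaussian in $\mathbb R^{Kn}$.

Next, let $Z$ and $Z_t$ be jointly Gaussian standard vectors, of any dimension, with cross-covariance $tI$. A *matrix profile* is an array $\psi=(\psi_{ij})$ with $\psi_{ij}(0)=\psi_{ij}'(0)=0$ and

$$\psi_{ij}''(t)=\mathbb E\,\tau\big(Q_i(Z)Q_j(Z_t)\big).\tag{5}$$

Here the $Q_j$ are bounded functions, valued in positive semidefinite matrices of a common size, with $\mathbb E\tau(Q_j(Z))=p_j$. Expanding in Hermite polynomials (Mehler's formula) gives

$$\psi_{ij}(t)=\sum_{m\ge2}M^{(m)}_{ij}\frac{t^m}{m!},\tag{6}$$

where each $M^{(m)}$ is a Gram matrix.

**Definition.** The set $\mathcal K(p)$ consists of the arrays $\psi$ with the following two properties.

1. The array $\psi$ is a limit of matrix profiles, locally uniformly in the complex unit disc, and $\psi_{ii}(1)<\infty$ for all $i$.
2. There is a sequence of inputs, with dimensions $n$ and numbers $P\to0$, along which $\mathbb E|X_j|^2/(nP)\to p_j$ and
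$$\frac{F(S)}{nP^2}\to\mathcal Q_S(\psi)\triangleq\frac12\sum_{i,j}\psi_{ij}(S_{ij})\tag{7}$$
for every $S\succeq0$ with diagonal entries less than one.

Neither property involves the gains or the weights. The first has three consequences:

- **(P1)** Expansion (6) holds with $M^{(m)}\succeq0$ and converges absolutely on $[-1,1]$.
- **(P2)** The function $\psi_{ij}=\psi_{ji}$ is convex on $[-1,1]$, with minimum $0$ at $t=0$.
- **(P3)** The matrix $M^{(2)}$ is a limit of matrices $(\tau(Q_iQ_j))$, with constant $Q_j\succeq0$ and $\tau(Q_j)=p_j$.

**Theorem 1 (pairwise formula).** For every channel (2) and all positive powers and weights,

$$\Lambda=\min_{\psi\in\mathcal K(p)}\mathcal L(\psi),\qquad\mathcal L(\psi)\triangleq\sum_i\lambda_i\Big(\frac12\psi_{ii}(1)+\sum_{j\ne i}\psi_{ij}(g_{ij})\Big).\tag{8}$$

### B. Side Information and Decoupling

*Side information* is a tuple $L=(L_1,\dots,L_K)$ such that the pairs $(X_j,L_j)$ are independent of each other and of the noise. Define

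$$\mu_j=\mathbb E[X_j|Y_S,L],\qquad\hat\mu_j=\mathbb E[X_j|Y_S,X_{-j},L],\qquad\Delta_j=\hat\mu_j-\mu_j.$$

Given $X_{-j}$, the observation $Y_S$ is equivalent to $\sqrt sX_j+Z$ with $s=S_{jj}$. Write $a_j(s|L)=\|\hat\mu_j\|^2$. Let $F(S|L)$ and $D_j(s|L)$ be the relative entropies of $Y_S$ and of $\sqrt sX_j+Z$ from pure noise, conditioned on $L$ and averaged. We omit $L$ when it is trivial.

We use the following identities for Gaussian channels [7]–[9], rewritten by means of (1):

$$dF(S|L)=\frac12\sum_{i,j}\langle\mu_i,\mu_j\rangle\,dS_{ij},\qquad D_j'=\frac{a_j}2,\qquad a_j'=\mathbb E\big|\operatorname{Cov}(X_j|Y_S,X_{-j},L)\big|^2.\tag{9}$$

They hold for $S\succ0$, and their integrated forms extend to $S\succeq0$ by continuity. Since $a_j$ is nondecreasing and $D_j(1|L)\le D_j(1)+I(X_j;L_j)$,

$$a_j(s|L)\le\frac2{1-s}\big(D_j(1)+I(X_j;L_j)\big).\tag{10}$$

In the same way, if $S$ and $S'$ have diagonal entries at most $s<s'$, then

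$$|F(S)-F(S')|\le\frac{F(s'I)}{s'-s}\sum_{i,j}|S_{ij}-S'_{ij}|.\tag{11}$$

We measure interference by the dual total correlation [10] of the posterior,

$$\Gamma(S|L)=\sum_jI(X_j;Y_S|X_{-j},L)-I(X;Y_S|L)=F(S|L)-\sum_jD_j(S_{jj}|L).$$

Appending $L_j'$ to $L_j$ lowers $\Gamma$ by $I(L_j';X_{-j}|Y_S,L)\ge0$. Raising a diagonal entry of $S$ is a special case. Also, $\Gamma=0$ if $L=X$ or if $S$ is diagonal. By (9) and Cauchy–Schwarz, $\frac d{d\gamma}F(\gamma S)\le\frac K2\sum_jS_{jj}a_j(\gamma S_{jj})$. Hence

$$0\le\Gamma(S|L)\le\Gamma(S)\le(K-1)\sum_jD_j(S_{jj}).\tag{12}$$

Let $\ell_j(h)=\log\mathbb E[\exp(h\cdot X_j-S_{jj}|X_j|^2/2)\,|\,L_j]$ and $V=S^{1/2}Z$. Then $\hat\mu_j=\nabla\ell_j(S_{jj}X_j+V_j)$. The averaged posterior cumulants $T_{j,m}=\mathbb E\nabla^m\ell_j(S_{jj}X_j+V_j)$ depend on $S$ only through $S_{jj}$, and $T_{j,1}=0$. Put

$$\phi_{ij}(t)=\sum_{m\ge2}\frac{t^m}{m!}\,T_{i,m}\cdot T_{j,m}.$$

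For $i\ne j$, the vectors $\hat\mu_i$ and $\hat\mu_j$ are independent given $Z$, and $V_i,V_j$ have cross-covariance $S_{ij}I$. Mehler's formula therefore gives

$$\langle\hat\mu_i,\hat\mu_j\rangle=\phi_{ij}'(S_{ij}).\tag{13}$$

If $\mu_j$ could be replaced by $\hat\mu_j$ in (9), then $\Gamma$ would be a sum of pairwise terms. The next theorem shows that suitable side information makes this conclusion nearly true.

**Theorem 2 (decoupling).** Fix $K$, $s\in(0,1)$, $\epsilon>0$, and a finite set $\mathcal S$ of positive semidefinite matrices with all diagonal entries equal to $s$. There is a constant $C$, depending only on these data, with the following property. For every $n$, every $k>0$, and all inputs with $D_j(1)\le k$, there is side information $L^\star$ such that $a_j(s|L^\star)\le Ck$ and

$$\Big|\Gamma(S|L^\star)-\sum_{i<j}\phi_{ij}(S_{ij})\Big|\le\epsilon k,\qquad S\in\mathcal S,$$

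where $\phi$ is computed with $L^\star$. Users with the same input law have the same law of $(X_j,L_j^\star)$.

*Proof:* See Appendix I. ∎

### C. Proof of Theorem 1

**Achievability.** Take $\psi\in\mathcal K(p)$, a sequence of inputs as in (7), and $s<1$. Scale $X_j$ by a factor $\alpha_j$ so that its energy is exactly $np_jsP$. Then $\alpha_j^2\to s$.

Let $v_j=g_{ij}\alpha_j$, and let $v'$ be $v$ with its $i$th entry set to zero. By (1), random coding over blocks of length $n$, with interference treated as noise, achieves

$$nR_i=\tfrac12np_isP-F(vv^{\mathsf T})+F(v'v'^{\mathsf T}).$$

By (7) and (11), $\Lambda\le s^{-2}\sum_i\lambda_i\big(\frac12\psi_{ii}(s)+\sum_{j\neq i}\psi_{ij}(sg_{ij})\big)$. Letting $s\to1$ gives $\Lambda\le\mathcal L(\psi)$.

**Converse.** We construct $\psi\in\mathcal K(p)$ with $\mathcal L(\psi)\le\Lambda$.

*1) Good codes.* Gaussian inputs show that $\Lambda<\infty$. Take a sequence $P\to0$ that attains (3). By Fano's inequality, for each $P$ there are codebooks, which we may center, such that

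$$\sum_i\lambda_i\big(\tfrac12np_iP-I(X_i;Y_i)\big)\le nP^2(\Lambda+o(1)).\tag{14}$$

Now $I(X_i;Y_i)\le\frac12\mathbb E|X_i|^2-D_i(1)$. It follows that $\mathbb E|X_i|^2=nP(p_i-O(P))$, and that $D_i(1)\le k\triangleq cnP^2$ for a constant $c$.

*2) Decoupling.* Choose numbers $s_N\uparrow1$ that exceed all the $|g_{ij}|$, $i\ne j$. Fix $N\ge2$, write $s=s_N$, and take $N$ independent copies of each $X_j$. Apply Theorem 2 to these $NK$ vectors with $\epsilon=1/N$. The set $\mathcal S$ consists of the matrices in (a)–(c) below, padded with zeros and with their diagonals raised to $s$. Copies have equal cumulants, so we obtain a $K\times K$ array $\phi^N$ and a constant $C_N$ independent of $P$.

(a) Couple two copies of $X_i$ by the entry $s$. Applying (12) to these two vectors gives

$$\phi^N_{ii}(s)\le2D_i(s)+k/N\le3k.\tag{15}$$

(b) Fix a receiver $i$, and put $v_i=\sqrt s$ and $v_j=g_{ij}/\sqrt s$ for $j\ne i$. Let $S$ be $vv^{\mathsf T}$ with its diagonal raised to $s$. Adding $1-s$ to $S_{ii}$ yields a matrix that dominates $(g_{ij}g_{il})_{j,l}$. So $Y_i$ is a degraded version of $Y_S$ together with an independent observation of $X_i$ at SNR $1-s$, and

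$$I(X_i;Y_i)\le\tfrac{1-s}2\mathbb E|X_i|^2+I(X_i;Y_S)=\tfrac12\mathbb E|X_i|^2-D_i(s)-I(X_i;X_{-i}|Y_S).$$

Let $S^\circ$ be $S$ with the off-diagonal entries of row and column $i$ set to zero. Each $L_j^\star$ is a noisy function of $X_j$, so

$$I(X_i;X_{-i}|Y_S)\ge I(X_i;X_{-i}|Y_S,L^\star)=\Gamma(S|L^\star)-\Gamma(S^\circ|L^\star).$$

Theorem 2 and (15) now give

$$\tfrac12np_iP-I(X_i;Y_i)\ge\tfrac12\phi^N_{ii}(s)+\sum_{j\ne i}\phi^N_{ij}(g_{ij})-3k/N.\tag{16}$$

(c) Let $F_N$ denote $F$ for the inputs obtained by summing the $N$ copies of each user. Enumerate the rational positive semidefinite matrices with diagonal entries less than one. Let $S$ be among the first $N$ of them, with diagonal entries at most $s$. Observing the sums through $S$ is the same as observing the copies through $S\otimes\mathbf 1\mathbf 1^{\mathsf T}$. Using $F\ge\Gamma$, the monotonicity of $\Gamma$, Theorem 2, and (15), we get

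$$F_N(S)\ge N^2\mathcal Q_S(\phi^N)-2NKk.\tag{17}$$

*3) Passing to the limit.* By (15) and Cauchy–Schwarz, the functions $\phi^N_{ij}/(nP^2)$ are bounded by $3c$ on the disc $|t|\le s_N$. By Montel's theorem, along a subsequence of $P$ they converge to limits $\psi^N_{ij}$ for every $N$. Along a subsequence of $N$, $\psi^N\to\psi$ locally uniformly in the unit disc.

Since $\phi_{ii}^N$ is nondecreasing on $[0,s_N]$, we may replace $s$ in (16) by a fixed $t<1$, take both limits, and let $t\to1$. With (14), this proves $\mathcal L(\psi)\le\Lambda$.

To verify the first property in the definition, put $Q_j(z)=\mathbb E\nabla^2\ell_j(sX_j+\sqrt sz)\succeq0$. Mehler's formula gives $(\phi^N_{ij})''(st)=\mathbb E\operatorname{tr}(Q_i(Z)Q_j(Z_t))$. Moreover,

$$\mathbb E\operatorname{tr}Q_j(Z)=\mathbb E|X_j|^2-a_j(s|L^\star)=nP(p_j-O_N(P)).$$

Thus $s_N^{-2}\psi^N(s_Nt)$ is a limit of matrix profiles, and so is $\psi$. Also, $\psi_{ii}(1)\le3c$.

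*4) Realizing the limit.* We need an upper bound to match (17). Fix $N'$, and let $S$ have diagonal entries at most $s_{N'}$. Give each of the $NK$ copies the side information constructed for $N'$. Let $\hat\mu_u$ be the estimator of copy $u$ for the matrix $\gamma S\otimes\mathbf 1\mathbf 1^{\mathsf T}$ with its diagonal raised to $s_{N'}$.

Given the observation $Y_{\gamma S}$ of the sums, $X_u$ and $\hat\mu_u$ have the same conditional mean. Write $j(u)$ for the user of copy $u$. By (9) and Jensen's inequality,

$$\frac d{d\gamma}F_N(\gamma S)\le\frac12\sum_{u,v}S_{j(u)j(v)}\langle\hat\mu_u,\hat\mu_v\rangle.$$

Use (13) for $u\ne v$ and $\|\hat\mu_u\|^2\le C_{N'}k$ for $u=v$. Integrating over $\gamma\in[0,1]$ gives

$$F_N(S)\le N^2\mathcal Q_S(\phi^{N'})+NKC_{N'}k.\tag{18}$$

Divide (17) and (18) by $n(NP)^2$. Let $P\to0$, then $N\to\infty$, then $N'\to\infty$, along the chosen subsequences. Both bounds tend to $\mathcal Q_S(\psi)$.

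A diagonal argument yields a sequence of summed inputs, with power parameter $NP\to0$, that satisfies (7) for every rational $S$. By (11), it satisfies (7) for every admissible $S$. Hence $\psi\in\mathcal K(p)$. ∎

## III. Relation to Existing Results

*1) The golden formula.* For $K=1$, (P1) and (P3) give $\Lambda=\lambda_1p_1^2/4$, which is the slope of [1], [2]. That case needs only a lower bound on the output relative entropy. A network needs control of a difference of such terms, which Theorem 2 supplies.

*2) Genie-aided bounds.* The noisy-interference results [11]–[13] determine the two-user sum slope when $|g_{12}|+|g_{21}|<1$ [4, Cor. 8]. For recent work on the two-user noisy-interference regime, see [14] and its references. Our two-user formula (22) overlaps with this line of work at the sum-rate point and is included as an illustration. For the symmetric $K$-user channel with positive gain, [5, Th. 11] gives an upper bound on the slope. Theorem 5 gives the exact value.

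*3) Non-Gaussian inputs.* Abbe and Zheng [15] showed that third-order Hermite perturbations can beat Gaussian inputs when interference is treated as noise. The necessity part of Theorem 4(b) uses their idea. Theorem 1 adds a converse that covers all codes.

*4) Reciprocity and computability.* Reciprocity is known for particular schemes, such as linear interference alignment [16]. Theorem 3 concerns the capacity itself, to second order. Gaussian network capacity is uncomputable in general [17], which cautions against expecting a simple description of $\mathcal K(p)$.

*5) Pinning.* Removing dependence by revealing a little information is the idea behind wringing [18] and the pinning lemmas [19], [20], and we borrow their pigeonhole argument. The usual Gaussian or erasure side information is too costly here, because a bounded amount of it reveals the whole message. This is why we reveal posterior samples instead.

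## IV. Applications of Theorem 1

### A. Reciprocity and Monotonicity

**Theorem 3.** For the channel (2), multiplying a cross gain by a number in $[0,1]$ does not increase $\Lambda$. If $\lambda_i=\lambda_j$, exchanging $g_{ij}$ and $g_{ji}$ leaves $\Lambda$ unchanged. In particular, a gain matrix and its transpose have the same sum slope at the same powers.

*Proof:* By (P2), both statements hold for each $\mathcal L(\psi)$. The set $\mathcal K(p)$ does not depend on the gains. ∎

### B. When Gaussian Inputs Are Optimal

Define $B^{(m)}_{ii}=\lambda_i$, and $B^{(m)}_{ij}=\lambda_ig_{ij}^m+\lambda_jg_{ji}^m$ for $i\ne j$. Then

$$\mathcal L(\psi)=\sum_{m\ge2}\frac1{2\,m!}\operatorname{tr}\big(B^{(m)}M^{(m)}\big).\tag{19}$$

Consider Gaussian inputs with covariances $PQ_j$ over a fixed number of channel uses, with interference treated as noise. Expanding the log-determinants shows that $\Lambda\le\Lambda_{\rm G}$, where

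$$\Lambda_{\rm G}\triangleq\frac14\inf\Big\{\sum_{i,j}B^{(2)}_{ij}\tau(Q_iQ_j):\ Q_j\succeq0,\ \tau(Q_j)=p_j\Big\}.\tag{20}$$

The infimum is over all matrix sizes, so it includes power control and time division. I.i.d. inputs give $\frac14p^{\mathsf T}B^{(2)}p$. This equals $\Lambda_{\rm G}$ when $B^{(2)}\succeq0$, because $(\tau(Q_iQ_j))\succeq pp^{\mathsf T}$. Whenever $\Lambda=\Lambda_{\rm G}$, the lower limit in (3) is a limit.

We also need to justify (4). Let $X_j$ be $A_j\ne0$ times a centered Bernoulli variable, with small success probability chosen so that $\mathbb EX_j^2=p_jP$. Let $v_j$ be $A_j$ times the $j$th column of $S^{1/2}$. The density of $Y_S$ with respect to the noise is

$$f(y)=1+P\sum_j\frac{p_j}{A_j^2}\big(e^{v_j\cdot y-|v_j|^2/2}-1-v_j\cdot y\big)+O(P^2),$$

with the remainder measured in $L^3(P_Z)$. Hence $F(S)=\frac12\mathbb E(f(Z)-1)^2+O(P^3)=P^2\mathcal Q_S(\psi)+O(P^3)$, with $\psi$ as in (4). This proves (4).

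**Theorem 4.** Consider the channel (2).

(a) If $B^{(m)}\succeq0$ for all $m\ge3$, then $\Lambda=\Lambda_{\rm G}$.

(b) I.i.d. Gaussian inputs are optimal, in the sense that $\Lambda=\frac14p^{\mathsf T}B^{(2)}p$, only if
$$B^{(2)}\succeq0\quad\text{and}\quad B^{(3)}\succeq0.\tag{21}$$
For unit weights and $g_{ij}=g_{ji}$, condition (21) is also sufficient.

(c) For $K=2$,
$$4\Lambda=\lambda_1p_1^2+\lambda_2p_2^2+2p_1p_2\min\big\{\lambda_1g_{12}^2+\lambda_2g_{21}^2,\sqrt{\lambda_1\lambda_2}\big\}.\tag{22}$$

*Proof:* (a) By (P1), the terms $m\ge3$ in (19) are nonnegative. By (P3), the term $m=2$ is at least $\Lambda_{\rm G}$.

(b) If $v^{\mathsf T}B^{(2)}v<0$, alternating between the powers $p\pm\delta v$ lowers the loss. If $v^{\mathsf T}B^{(3)}v<0$, we may assume that $v$ has no zero entries. Taking $A_j=\delta v_j/p_j$ in (4) gives the loss

$$\tfrac14p^{\mathsf T}B^{(2)}p+\tfrac{\delta^2}{12}v^{\mathsf T}B^{(3)}v+O(\delta^4),$$

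which is again lower for small $\delta$.

In the symmetric case, $B^{(m+2)}=\frac12(I+B^{(2)}\circ B^{(m)})$, where $\circ$ is the entrywise product. By the Schur product theorem, (21) makes every $B^{(m)}$ positive semidefinite, and (a) applies.

(c) If $B^{(2)}_{12}\le\sqrt{\lambda_1\lambda_2}$, then every $B^{(m)}$ is positive semidefinite, because $|B^{(m)}_{12}|\le B^{(2)}_{12}$. Otherwise, shrink the gains until equality holds. Theorem 3 then gives $4\Lambda\ge(\sqrt{\lambda_1}p_1+\sqrt{\lambda_2}p_2)^2$. Time division with fractions proportional to $\sqrt{\lambda_i}p_i$ attains this value. ∎

For example, take three users, unit weights, and all cross gains equal to $-2/3$. Then $B^{(2)}\succeq0$ but $B^{(3)}\not\succeq0$, so $\Lambda<\Lambda_{\rm G}$.

### C. The Symmetric Channel

**Theorem 5.** Let $\lambda_i=p_i=1$, and let all cross gains equal $g\in(-1,1)$. The Gaussian value $\Lambda_{\rm G}$ corresponds to the sum slope

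$$\mathsf S_{\rm G}=\frac{2K}{1+(K-1)\min\{2g^2,1\}}.$$

(a) If $g\ge0$, then $\mathsf S_0=\mathsf S_{\rm G}$.

(b) If $g<0$ and $|g|\log K\ge1$, then
$$\frac{\log K}{3|g|}\le\mathsf S_0\le\frac{16\lceil8\log2K\rceil}{|g|}.$$

*Proof:* Here $B^{(m)}=(1-2g^m)I+2g^m\mathbf 1\mathbf 1^{\mathsf T}$. If $g^2\le1/2$, then $B^{(2)}\succeq0$. If $g^2\ge1/2$, the sum in (20) is at least $\tau((\sum_jQ_j)^2)\ge K^2$, which time division attains. This gives $\mathsf S_{\rm G}$. Part (a) follows from Theorem 4(a) when $g^2\le1/2$, and then from Theorem 3 for larger $g$.

For the lower bound in (b), take $A_j=\sqrt{\log K}$ in (4). Since $e^{-x}-1+x\le x$ for $x\ge0$,

$$\Lambda\le K^2\Big(\frac1{2\log^2K}+\frac{|g|}{\log K}\Big)\le\frac{3|g|K^2}{2\log K}.$$

For the upper bound, let $\psi$ attain (8), and put $\Psi=K^{-2}\sum_{i,j}\psi_{ij}$. By (P1), (P2), and $\Lambda\le K^2/4$,

$$K^2\Psi(g)\le2\Lambda,\qquad\Psi''(1/2)\le3\Psi(1)\le\frac3K\sum_i\psi_{ii}(1)<2K.\tag{23}$$

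Let $q=\lceil8\log2K\rceil$. We claim that $\Psi''(-r)\ge1/4$ for $0\le r\le1/(2q)$. It suffices to prove this for a matrix profile with $\Psi''(1/2)\le2K$.

Put $Q=K^{-1}\sum_jQ_j$. Let $W$ be a Brownian motion, and let $A_t=A_t(W_t)=\mathbb E[Q(W_1)|W_t]$. Then $\mathbb E\tau(A_t)=1$ and

$$\Psi''(\pm t)=\mathbb E\,\tau\big(A_t(W_t)A_t(\pm W_t)\big).$$

Write $\mathsf D(A\|A')=\tau(A\log A-A\log A')$ and $H(t)=\mathbb E\,\mathsf D(A_t\|A_0)$. The function $\mathsf D$ is jointly convex [21]. Averaging over $W_t$, with the increment $W_{t+r}-W_t$ fixed, gives

$$H(t+r)-H(t)=\mathbb E\,\mathsf D(A_{t+r}\|A_t)\ge H(r).$$

By Jensen's inequality, $\tau(A_0\log A_0)\ge0$ and $H(1/2)\le\log\mathbb E\tau(A_{1/2}^2)\le\log2K$. So $H(r)\le1/8$ for $r\le1/(2q)$.

Let $\|\cdot\|_1$ be the normalized trace norm. The quantum Pinsker inequality [21] gives $\mathbb E\|A_r-A_0\|_1\le\sqrt{2H(r)}\le1/2$. Thus $A=A_r(W_r)$ and $A'=A_r(-W_r)$ satisfy $\mathbb E\|A-A'\|_1\le1$. The Powers–Størmer inequality [22], $\tau((A^{1/2}-A'^{1/2})^2)\le\|A-A'\|_1$, then gives $\mathbb E\tau(A^{1/2}A'^{1/2})\ge1/2$. By Cauchy–Schwarz, $\mathbb E\tau(AA')\ge1/4$, as claimed.

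Since $1/(2q)\le|g|$ and $\Psi$ is convex,

$$\Psi(g)=\int_0^{|g|}(|g|-r)\Psi''(-r)\,dr\ge\frac{|g|}{16q}.$$

By (23), $\mathsf S_0=K^2/(2\Lambda)\le16q/|g|$. ∎

### D. A Bound for Every Channel

**Theorem 6.** Let $d$ be the least positive integer with $2K(d+1)(d+2)\le2^d$, so that $d\sim\log_2K$. For every channel (2), with unit weights and any positive powers,

$$\Lambda\le\Lambda_{\rm G}\le2d^2\Lambda.$$

*Proof:* Let $\psi$ attain (8), and put $\omega=\sum_i\psi_{ii}(1)$. Fix $i\ne j$, and let $u(t)=\psi_{ij}''(g_{ij}t/2)\ge0$. Taylor's formula gives $\psi_{ij}(g_{ij})\ge\frac14g_{ij}^2\int_0^1u$.

Let $u_d$ be the Taylor polynomial of $u$ of degree $d-1$. By (P1) and the choice of $d$, on $[0,1]$ we have

$$|u-u_d|\le e_{ij}\triangleq\frac{\psi_{ii}(1)+\psi_{jj}(1)}{4K}.$$

Expand $u_d$ in the Legendre polynomials of $[0,1]$, which are bounded by one. This gives $|u_d(0)|\le\sum_{l<d}(2l+1)\int_0^1|u_d|=d^2\int_0^1|u_d|$. Since $u_d(0)=M^{(2)}_{ij}$,

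$$\tfrac12g_{ij}^2M^{(2)}_{ij}\le2d^2\psi_{ij}(g_{ij})+\tfrac12d^2e_{ij}.$$

Also, $\frac14M^{(2)}_{ii}\le\frac12\psi_{ii}(1)$ and $\sum_{i\ne j}e_{ij}\le\omega/2$. Summing and using (P3),

$$\Lambda_{\rm G}\le\Big(\frac12+\frac{d^2}4\Big)\omega+2d^2\sum_{i\ne j}\psi_{ij}(g_{ij})\le2d^2\Lambda.\qquad∎$$

## V. Concluding Remarks

To second order in the power, an optimal scheme for a weak Gaussian interference channel pays for its interferers one pair at a time. This structure yields exact and order-optimal results even where the optimal inputs are unknown.

Several questions remain open. We have not shown that the lower limit in (3) is always a limit, or that vector versions of the pulse inputs (4) exhaust $\mathcal K(p)$. Theorems 5 and 6 place the worst-case loss of Gaussian inputs between the orders $\log K$ and $\log^2K$. Finally, our converse assumes vanishing error probability. A version at fixed error probability, in the manner of [2], would need a hypothesis-testing form of Theorem 2.

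## Appendix I: Proof of Theorem 2

Put $\eta=(1-s)/3$. Independently of everything else, draw $S$ uniformly from $\mathcal S$, $t$ uniformly from $[0,1]$, and $\sigma_1,\dots,\sigma_K$ uniformly from $[0,\eta]$. Set

$$\Sigma=tS+(1-t)sI+\operatorname{diag}(\sigma).$$

The diagonal entries of $\Sigma$ are at most $1-2\eta$. In both appendices, conditional expectations are also conditioned on $\Sigma$, and norms include the average over $\Sigma$. We write $\langle\cdot,\cdot\rangle_\Sigma$ for the inner product at fixed $\Sigma$.

### A. Posterior Samples

A *step at SNR $u\le1-\eta$* enlarges the side information as follows. Independently for each $j$, generate $O_j=\sqrt uX_j+Z_j^\circ$ with fresh noise. Draw $X_j'$ from the posterior of $X_j$ given $(O_j,L_j)$. Append $X_j'$ to $L_j$, and discard $O_j$.

An *extension* is a finite deterministic sequence of steps, the same for all users. Its *weight* is the sum of their SNRs.

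To bound the cost of a step, drop the index $j$ and condition throughout on $L_j$. Write $a=a_j(u|L)$ and $D=D_j(u|L)$. Since $X$ and $X'$ are conditionally i.i.d. given $O$, we have $\langle X,X'\rangle=a$ and

$$I(X;X')=2I(X;O)-I(X,X';O).$$

By (1), $2I(X;O)=u\|X\|^2-2D$. The golden formula, with the test channel $\mathcal N(\sqrt u(X+X'),I)$, gives

$$I(X,X';O)\ge\sqrt u\,\langle X+X',O\rangle-\tfrac u2\|X+X'\|^2-D=u\|X\|^2-ua-D.$$

Hence $I(X_j;X_j'|L_j)\le u\,a_j(u|L)$. By (10), a step multiplies $k+I(X_j;L_j)$ by at most $1+2u/\eta$. So side information built from steps of total weight $w$, however many steps there are, satisfies

$$a_j(1-\eta|L)\le\frac2\eta\,e^{2w/\eta}\,k.\tag{24}$$

**Lemma 7 (prediction).** Let $L$ be built from steps of total weight at most $w$, and let $\hat\mu_i$ be computed with $\Sigma$ and $L$. For every $\delta>0$, there is an extension $L'$ of $L$, with weight bounded in terms of $K,\eta,\delta,w$ only, such that

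$$\big\|\hat\mu_i-\mathbb E[\hat\mu_i|Y_\Sigma,L']\big\|^2\le\delta k\quad\text{for all }i.$$

*Proof:* See Appendix II. ∎

The lemma makes the old estimators predictable, but the extension changes the estimators. We get around this by giving different users different amounts of side information.

### B. Staggering the Side Information

Fix a large integer $J$. Start from trivial $L^0$, and apply Lemma 7 repeatedly with $\delta=1/J$ to obtain $L^1,\dots,L^{J^2}$. Let $\Sigma^{(j)}$ be $\Sigma$ with $\sigma_j$ set to zero. By (12), the sequence

$$\Phi(l)=\sum_j\mathbb E\,\Gamma(\Sigma^{(j)}|L^l)$$

is nonincreasing and lies in $[0,K^3k]$. So there is a $b\le J^2-J$ with $\Phi(b)-\Phi(b+J)\le K^3k/J$.

Choose levels $l_1,\dots,l_K\in\{b,\dots,b+J-1\}$, and let $L=(L_1^{l_1},\dots,L_K^{l_K})$. By (9), $\partial\Gamma/\partial\Sigma_{jj}=-\frac12\langle\Delta_j,\Delta_j\rangle_\Sigma$. Integrating over $\sigma_j$ and using (12) gives

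$$\|\Delta_j\|^2\le2K^2k/\eta.\tag{25}$$

This bound holds for any side information, whatever its weight.

Suppose that $l_i<l_j$. Obtain $L^+$ from $L$ by raising every user except $j$ to level $b+J$. This leaves $\hat\mu_j$ unchanged. Let $\mu_j^+$ and $\Delta_j^+$ be computed with $L^+$. Integrating over $\sigma_j$ again, and using the monotonicity of $\Gamma$,

$$\|\mu_j^+-\mu_j\|^2=\|\Delta_j\|^2-\|\Delta_j^+\|^2\le\frac2\eta\,\mathbb E\big[\Gamma(\Sigma^{(j)}|L)-\Gamma(\Sigma^{(j)}|L^+)\big]\le\frac{2K^3k}{\eta J}.\tag{26}$$

Now $L^+$ contains $L^{l_i+1}$, and $\Delta_j^+$ is orthogonal to every function of $(Y_\Sigma,L^+)$. Therefore

$$\langle\Delta_i,\Delta_j\rangle_\Sigma=\big\langle\hat\mu_i-\mathbb E[\hat\mu_i|Y_\Sigma,L^{l_i+1}],\Delta_j^+\big\rangle_\Sigma+\langle\Delta_i,\mu_j^+-\mu_j\rangle_\Sigma.$$

Lemma 7, (25), and (26) give

$$\mathbb E\,|\langle\Delta_i,\Delta_j\rangle_\Sigma|\le c(K,\eta)\,k/\sqrt J.\tag{27}$$

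Next, draw the levels independently and uniformly. The case $l_i=l_j$ has probability $1/J$ and is covered by (25). So (27) holds on average over the levels, with a larger constant.

### C. Conclusion

Let $L_j^\star$ consist of $l_j$, $L_j^{l_j}$, $\sigma_j$, and an independent Gaussian observation of $X_j$ at SNR $\sigma_j$. Then (24) gives $a_j(s|L^\star)\le Ck$. The construction treats all users alike.

By (9) and orthogonality,

$$\Gamma(S|L^\star)=\sum_{i<j}S_{ij}\,\mathbb E\big[\langle\hat\mu_i,\hat\mu_j\rangle_\Sigma-\langle\Delta_i,\Delta_j\rangle_\Sigma\big],$$

where the mean is over $t$, $\sigma$, and the levels, with $S$ fixed. Apply (13) to the first term. The pairs $(l_j,\sigma_j)$ are independent, and averaging a user's cumulants over its own pair gives its cumulants under $L^\star$. Hence the first term contributes exactly $\sum_{i<j}\phi_{ij}(S_{ij})$. By (27), the second contributes at most $|\mathcal S|\,c'(K,\eta)k/\sqrt J$ in magnitude. Taking $J$ large completes the proof. ∎

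## Appendix II: Proof of Lemma 7

For $\gamma\in(0,1]$, write $Y^\gamma=\sqrt\gamma\,\Sigma^{1/2}X+Z$. We consider square-integrable, vector-valued functions of $(\Sigma,X,L,Z)$. *Degree* refers to the Hermite expansion in $Z$, with the other arguments fixed. The Ornstein–Uhlenbeck operator $U_\rho$ multiplies the component of degree $r$ by $\rho^r$. Constants may depend on $K$, $\eta$, and the degree, but not on $n$ or the inputs.

### A. Removing the Dependence on the Inputs

**Lemma 8.** Let $f$ have degree at most $d$, and let $\epsilon\in(0,1)$. There is an extension $L'$ of weight at most $c\gamma\epsilon^{-4}$ such that $\tilde f=f-\mathbb E[f|Z,L']$ satisfies

$$\big\|\mathbb E[\tilde f|Y^\gamma,L']\big\|\le\epsilon\|f\|.$$

If $f$ depends on $X$ only through $X_i$, then $X_{-i}$ may be added to the conditioning.

*Proof:* Assume $\|f\|=1$. View $f$ as a random polynomial $\chi=\chi(\Sigma,X,L)$, with the Gaussian $L^2$ norm. Take $R$ steps at SNR $u=\gamma(1-\eta)$, producing $L=L^{(0)},\dots,L^{(R)}$. Put

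$$\chi_j^{(r)}=\mathbb E[\chi|X_1,\dots,X_j,L^{(r)}].$$

These are martingales in $r$, so for some $r<R$,

$$\sum_{j=0}^{K-1}\|\chi_j^{(r+1)}-\chi_j^{(r)}\|^2\le K/R.$$

Set $L'=L^{(r)}$ and $w_j=\chi_j^{(r)}-\chi_{j-1}^{(r)}$. Then $\tilde f=\tilde\chi(Z)$, where $\tilde\chi=\sum_jw_j$.

Let $\mathcal G$ be generated by $(X_1,\dots,X_{j-1},L')$, and let $O_j,X_j'$ come from step $r+1$. Regard $w_j$ as a function of $X_j$ for fixed $\mathcal G$. Since $X_j$ and $X_j'$ are conditionally i.i.d.,

$$\|\mathbb E[w_j|\mathcal G,O_j]\|^2=\langle w_j(X_j),w_j(X_j')\rangle\le\|\mathbb E[w_j|\mathcal G,X_j']\|\le\|\chi_{j-1}^{(r+1)}-\chi_{j-1}^{(r)}\|\le\sqrt{K/R}.$$

Let $Y'=\sqrt{\gamma/(1-\eta)}\,\Sigma^{1/2}X+Z'$. Given $X_{-j}$, it observes $X_j$ at SNR at most $\gamma(1-2\eta)/(1-\eta)\le u$. It is therefore degraded with respect to $O_j$, and $\|\mathbb E[w_j|Y',X_{-j},L']\|\le(K/R)^{1/4}$. Hence $\xi=\mathbb E[\tilde\chi|Y',L']$ has norm at most $K(K/R)^{1/4}$.

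With fresh noise $Z''$, realize $Z=\sqrt{1-\eta}\,Z'+\sqrt\eta\,Z''$. Then $Y^\gamma=\sqrt{1-\eta}\,Y'+\sqrt\eta\,Z''$. Every polynomial $\pi$ satisfies $\mathbb E[\pi(Z'')|Z]=(U_{\sqrt\eta}\pi)(Z)$. So for every function $h$ of $(Y^\gamma,L')$,

$$\langle\tilde f,h\rangle=\big\langle(U_{\sqrt\eta}^{-1}\tilde\chi)(Z''),h\big\rangle=\big\langle(U_{\sqrt\eta}^{-1}\xi)(Z''),h\big\rangle\le\eta^{-d/2}\|\xi\|\,\|h\|.$$

Take $R=\lceil K^5\eta^{-2d}\epsilon^{-4}\rceil$. If $f$ depends on $X$ only through $X_i$, then $\tilde\chi=w_i$, and the same argument works with $X_{-i}$ in the conditioning. ∎

### B. Predicting Polynomials of the Noise

**Lemma 9.** Let $f=f(\Sigma,L,Z)$ have degree at most $d$, and let $\epsilon\in(0,1)$. There is an extension $L'$ of weight at most $c_d\gamma\epsilon^{-b_d}$ such that

$$\big\|f-\mathbb E[f|Y^\gamma,L']\big\|\le\epsilon\|f\|.$$

*Proof:* We use induction on $d$, the case $d=0$ being trivial. Extensions never increase the prediction error. So we may treat the lower degrees first, and assume that $f$ has pure degree $d$ and norm one. Write $\operatorname{err}(\gamma,L')$ for the squared prediction error.

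*1) Cleaning the residual.* We claim that, from any current side information, an extension $L'$ of weight at most $c\gamma\delta^{-b}$ makes the residual $h=f-\mathbb E[f|Y^\gamma,L']$ satisfy $\|h_{<d}\|\le3\delta$. Here $h_{<d}$ is the part of degree less than $d$.

Given $L^{(r)}$, put $f_r=\mathbb E[f|Y^\gamma,L^{(r)}]$, $h_r=f-f_r$, and $v=(h_r)_{<d}$. Apply Lemma 8 to $v$ with accuracy $\delta$. This gives $v=\bar v+\tilde v$, where $\bar v$ has degree less than $d$ and does not depend on $X$. Then apply the induction hypothesis to $\bar v$ with accuracy $\delta$, and call the result $L^{(r+1)}$.

Since $f$ is orthogonal to $\tilde v$,

$$\|v\|^2=\langle h_r,v\rangle=-\langle f_r,\tilde v\rangle+\langle h_{r+1},\bar v\rangle+\langle f_{r+1}-f_r,\bar v\rangle.$$

The first term is at most $\delta\|v\|$, by Lemma 8. So is the second, because $h_{r+1}$ is orthogonal to the prediction of $\bar v$. Finally, $\sum_r\|f_{r+1}-f_r\|^2\le1$, so the third term is at most $\delta\|v\|$ for some $r<\lceil\delta^{-2}\rceil$. Taking $L'=L^{(r)}$ proves the claim.

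*2) Doubling the SNR.* Let $\rho=2^{-1/2}$, and write the predictor as $G(Y^\gamma)=f-h$. With fresh noise $Z''$,

$$U_\rho(f-h)=\mathbb E_{Z''}\,G(\rho Y^{2\gamma}+\rho Z''),$$

which is a function of $(Y^{2\gamma},L')$. Also, $f-\rho^{-d}U_\rho(f-h)=\rho^{-d}U_\rho h$. Therefore

$$\operatorname{err}(2\gamma,L')\le\operatorname{err}(\gamma,L')+2^d\|h_{<d}\|^2.\tag{28}$$

*3) Summing over scales.* Put $\gamma_i=2^{-i}\gamma$. The inputs are bounded, so $f(\Sigma,L,Y^{\gamma_i})\to f(\Sigma,L,Z)$ in $L^2$. Choose $i_0$ with $\operatorname{err}(\gamma_{i_0},L)\le\epsilon^2/2$.

For $i=i_0,i_0-1,\dots,1$, apply Step 1 at SNR $\gamma_i$ with $\delta_i=2^{-d/2}\epsilon/(6i)$, and then use (28). The final error is at most

$$\frac{\epsilon^2}2+\frac{\epsilon^2}4\sum_ii^{-2}\le\epsilon^2.$$

The total weight is at most $\sum_ic\,2^{-i}\gamma\,\delta_i^{-b}\le c_d\gamma\epsilon^{-b}$. The number of scales $i_0$ depends on $n$ and on the inputs, but this bound does not. ∎

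### C. Conclusion

Let $f=\hat\mu_i$. By (24), $\|f\|^2\le a_i(1-\eta|L)\le C_1k$, where $C_1$ depends only on $\eta$ and $w$.

The squared norm of $\nabla_Zf$ is $\Sigma_{ii}$ times that of the posterior covariance in (9). Averaging the last identity in (9) over $\sigma_i$ gives $\|\nabla_Zf\|^2\le C_1k/\eta$. The part of $f$ of degree greater than $d$ therefore satisfies $\|f_{>d}\|^2\le C_1k/(\eta d)$.

Apply Lemma 8 to $f_{\le d}$ with $\gamma=1$, obtaining $f_{\le d}=\bar f+\tilde f$. The estimator $f$ depends on $X$ only through $X_i$, and it is also a function of $(Y_\Sigma,X_{-i},L)$. So the last assertion of Lemma 8 gives

$$\|\tilde f\|^2=\langle\tilde f,f\rangle\le\epsilon\|f\|^2.$$

Now apply Lemma 9 to $\bar f$. The resulting error in predicting $f$ is at most

$$\|f_{>d}\|+\|\tilde f\|+\epsilon\|\bar f\|\le\big((\eta d)^{-1/2}+\sqrt\epsilon+\epsilon\big)\sqrt{C_1k}.$$

Choose $d$ large and $\epsilon$ small, and repeat for each user $i$. ∎
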